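# A Sharp Two-Sided PAC-Bayes Bound from the Interpolating Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models that fit real-valued labels exactly are out of reach of the usual PAC-Bayes inequalities, because their posterior is singular with respect to the prior. Hodgkinson et al. proposed an asymptotic risk bound for such models in terms of the Interpolating Information Criterion (IIC). We show that this bound fails as stated, and replace it by a finite-sample inequality whose complexity term measures the excess of the IIC over the entropy of the labels. The inequality holds for every twice differentiable model, allows general losses, and controls the test error from above and from below. It applies to the cold posterior and, with no Laplace remainder, to the interpolator selected from a random initialization. The complexity can vanish, in which case a fourth moment condition pins the test error at twice the Bayes risk. A converse shows that the bound is attained at every level of complexity, and that its weight on the curvature of the zero-loss manifold is the only valid one.

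## 1 Introduction

Overparameterized models can fit noisy data exactly and still predict well. For linear regression this is understood in considerable detail [4, 5]. For nonlinear models, one would like a guarantee expressed through quantities that can be measured at the trained parameters.

The *Interpolating Information Criterion* (IIC) [2] is a natural candidate. It approximates the marginal likelihood of an interpolating model using the regularizer, the empirical neural tangent kernel (NTK), and the curvature of the zero-loss set. Hodgkinson, van der Heide, Salomone, Roosta and Mahoney [1] state a PAC-Bayes bound in which the IIC controls the risk of the cold posterior, and later work appeals to this connection [3]. Their bound is asymptotic and one-sided, and contains a dispersion term that does not decay with the sample size. It also omits a divergent part of the Kullback–Leibler divergence.

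This divergence limits other approaches too. Marginal likelihood bounds for classification [6, 7] and the zero-temperature bound of Maurer [8] need the empirical risk minimizers to have positive prior mass. The bounds of [9] hold at every positive temperature, but their complexity diverges in the cold limit when that mass is zero. The bound of Clerico et al. [10] for randomly initialized gradient flow diverges with the training time.

Our starting point is that *noise in the labels supplies the randomness that the posterior lacks*. Given the inputs and labels, the parameters lie on a null set. Given only the inputs, they have a density. We use this to prove a two-sided PAC-Bayes bound at exactly zero training error and at every sample size. We then replace Laplace's method by an exact change of variables, so that the bound applies to a trained nonlinear interpolator and not only to a posterior sample. Finally, we show that the bound cannot be improved.

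## 2 Interpolating Regime

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid pairs in $\mathcal X\times\mathbb R^m$, with $n\ge2$. Write $X=(x_i)$, $Y=(y_i)$ and $N=mn$. For a model $f:\mathcal X\times\mathbb R^d\to\mathbb R^m$ with $d>N$, let $F(\theta)=(f(x_i,\theta))_{i\le n}\in\mathbb R^N$, and let $J=DF\,DF^\top$ be the empirical NTK. The zero-loss manifold is
$$\mathcal M=\{\theta: F(\theta)=Y,\ \operatorname{rank}DF(\theta)=N\}.$$
A prior density $p$ induces the measure $\mathrm d\mu_p=p\,(\det J)^{-1/2}\,\mathrm{dvol}$ on $\mathcal M$. Its mass $Z$ is the zero-temperature marginal likelihood, and $\rho=\mu_p/Z$ is the *cold posterior* [2].

As in [1], a regularizer $R$ with global minimizer $\theta_0$ selects an *interpolator* $\theta^\star\in\arg\min_{\mathcal M}R$. Put $\Delta=R(\theta^\star)-R(\theta_0)$.

**Definition 1.** We consider three estimators $\hat\theta$.

- **(I) Cold posterior.** $R$ is fixed, and $\hat\theta\sim\rho$ for the prior $p_\tau\propto e^{-R/\tau}$. The temperature is the choice $2\Delta/N$ of [1], rounded on the logarithmic scale to the nearest $\tau_j=e^{j/\sqrt N}/N$, $j\in\mathbb Z$.
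- **(II) Random initialization.** The point $\theta_0$ is drawn from a density $p$, independently of the data. For a fixed potential $\psi$,
$$R(\theta)=\psi(\theta)-\psi(\theta_0)-\nabla\psi(\theta_0)\cdot(\theta-\theta_0).$$
We take $\hat\theta=\theta^\star$, and allow $\theta^\star$ to be *any* critical point of $R$ on $\mathcal M$.
- **(III) Gaussian initialization.** This is the case of (II) with $\theta_0\sim\mathcal N(0,\tau I)$ for a fixed $\tau$, and $R(\theta)=\frac12\|\theta-\theta_0\|^2$.

In (II), the regularizer is $\psi$ with a random linear tilt. For linear models and convex $\psi$, it is the implicit regularizer of mirror descent started at $\theta_0$ [15].

## 3 PAC-Bayes Bounds

Let $L(\theta)=\mathbb E\|f(x,\theta)-y\|^2$ be the true risk. Our bound involves four factors, of which the first two appear in [1].

- **Sharpness:** $S=\log\det J(\theta^\star)$.
- **Curvature:** $K=\log|\det\nabla^2_{\mathcal M}R(\theta^\star)|-\log\det\nabla^2R(\theta_0)$, where the manifold Hessian acts on the tangent space.
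- **Label entropy:** $H_n=-\frac1n\sum_i\log\nu(y_i\mid x_i)$, where $\nu$ is the conditional density of the labels.
- **Displacement:** $W=\log p(\theta_0)-\log p(\theta^\star)$, used for (II). It is zero if $p$ is uniform on a set containing $\theta^\star$.

The criterion itself is
$$\mathrm{IIC}=\log\Delta+\frac{S+K}{N}-\log N.$$
For the posterior $\rho_\gamma$ at likelihood temperature $\gamma$, Theorem 1 of [1] asserts that, with probability at least $1-\delta$,
$$2\,\mathbb E_{\rho_\gamma}L\le m(1+\log2\pi+\mathrm{IIC})+P+\tfrac2n\log\tfrac1\delta+\mathcal O(n^{-2})+\mathcal O(\gamma).\tag{1}$$
Here $P=2\log\mathbb E\exp(L(\theta_0)-\|f(x,\theta_0)-y\|^2)$ is the dispersion.

There are two obstacles to (1). Its proof bounds the Kullback–Leibler divergence using the unnormalized likelihood, and then applies an expansion valid for the normalized one. The two log-partition functions differ by $\frac N2\log\frac1{\pi\gamma}$, which diverges. The proof also treats as negligible the Laplace remainder
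$$\Lambda=\log(Z_{\rm Lap}/Z),\qquad Z_{\rm Lap}=(2\pi\tau)^{-N/2}e^{-\Delta/\tau-(S+K)/2}.$$
This remainder vanishes for linear models with quadratic $R$, but it is not small uniformly in $d$.

**Proposition 1.** *(a) There is a sequence of linear models satisfying the assumptions of [1] for which the right side of (1) tends to a negative number. (b) There is a sequence of smooth models with quadratic $R$ for which $\Lambda/n\to\infty$ in probability.*

We work under the following conditions.

**Assumptions.**

- (A) $\mathcal X$ is a standard Borel space, and $f$ is Borel and $\mathcal C^2$ in $\theta$.
- (B) Given $x$, the label has a Lebesgue density $\nu(\cdot\mid x)$.
- (C) For (I): $R$ is $\mathcal C^2$, and $e^{-R/\tau}$ is integrable for all $\tau>0$. Conclusions refer to samples for which $\theta_0$ and $\theta^\star$ exist, are unique, and give a finite IIC.
- (D) For (II): $\psi$ is $\mathcal C^2$. Almost surely, $\theta_0$ is the unique global minimizer of $R$ and $\nabla^2\psi(\theta_0)$ is nonsingular.

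Condition (D) holds whenever $\nabla^2\psi\succ0$, and so it holds in (III). Condition (B) can always be enforced by adding noise, as explained below.

Let $\eta(t)=\log\big(8\sqrt N(1+\log^2t)\big)$ and $\beta=\|\nabla R(\theta^\star)\|^2/(2\Delta)$. The number $\beta$ equals $1$ when $\psi=\frac12\|\cdot\|^2$, and never exceeds the Lipschitz constant of $\nabla\psi$. Let $\Pi$ be the orthogonal projection onto the normal space of $\mathcal M$ at $\theta^\star$. The complexity of each estimator is
$$C=\begin{cases}
\frac N2\big(\mathrm{IIC}+\log4\pi e\big)+\Lambda+\eta(2\Delta)&\text{for (I)},\\[3pt]
\frac N2\big(\mathrm{IIC}+\log4\pi e\beta\big)+\frac12K+W+\eta(2\beta\Delta)&\text{for (II)},\\[3pt]
\frac1{2\tau}\|\Pi\theta^\star\|^2+\frac N2\log2\pi\tau+\frac12S+K&\text{for (III)}.
\end{cases}\tag{2}$$
The last two expressions contain no remainder, and are computed from $\theta_0$ and from two derivatives at $\theta^\star$. If $f$ is homogeneous of degree $k$ in $\theta$, Euler's identity gives $\|\Pi\theta^\star\|^2=k^2\,Y^\top J(\theta^\star)^{-1}Y$.

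For a Borel function $h:\mathcal X\times\mathbb R^m\to\mathbb R$, let
$$I_\theta(a)=\sup_{\lambda\in\mathbb R}\Big\{\lambda a-\log\mathbb E_x\,e^{\lambda h(x,f(x,\theta))}\Big\}$$
be the Cramér transform of $h$ evaluated at a test prediction. It is nonnegative and convex, and vanishes at $\mathbb E_xh(x,f(x,\theta))$ when this mean exists.

**Theorem 1 (Two-Sided PAC-Bayes Bound for Interpolators).** *Fix $h$ and $0<\delta<1$. For each estimator in Definition 1, with probability at least $1-\delta$,*
$$I_{\hat\theta}\Big(\frac1n\sum_{i=1}^nh(x_i,y_i)\Big)\le\Gamma:=\frac{C-nH_n+\log(2n/\delta)}{n-1}.\tag{3}$$
*For (II) and (III), this holds simultaneously for all critical points of $R$ on $\mathcal M$.*

All proofs are in Appendix A. The dispersion $P$ does not appear in (3). Noise enters through $H_n$, which is *subtracted* from the complexity. For Gaussian noise of variance $\sigma^2$, the IIC and entropy terms of $\Gamma$ combine, to leading order, into $\frac m2(\mathrm{IIC}+\log(2/\sigma^2))$.

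To turn (3) into risk bounds, write $\mathrm{kl}$ for the divergence between Bernoulli laws. For the squared loss, suppose $\mathbb E\|y\|^2<\infty$, and set
$$f^\circ(x)=\mathbb E[y\mid x],\quad L^\circ=\mathbb E\|y-f^\circ(x)\|^2,\quad \mathcal E=L(\hat\theta)-L^\circ,\quad s_n=\frac1n\sum_i\|y_i-f^\circ(x_i)\|^2.$$

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$.*

*(a) For a loss $\ell$ with values in $[0,1]$, and $h(x,z)=\mathbb E[\ell(z,y)\mid x]$,*
$$\mathrm{kl}\Big(\tfrac1n\textstyle\sum_ih(x_i,y_i)\,\Big\|\,\mathbb E_{x,y}\,\ell(f(x,\hat\theta),y)\Big)\le\Gamma.$$

*(b) For a fixed $T>0$, we have $\mathcal E\ge\frac1n\sum_i\min\{\|y_i-f^\circ(x_i)\|^2,T\}-T\sqrt{\Gamma/2}$.*

*(c) If $\mathbb E_x\|f(x,\hat\theta)-f^\circ(x)\|^4\le c\,\mathcal E^2<\infty$, then $(1-\sqrt{2c\Gamma})\,\mathcal E\le s_n$.*

*(d) If $f(x,\hat\theta)-f^\circ(x)$ is a nondegenerate centred isotropic Gaussian vector given $\hat\theta$, then*
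$$\log\frac{\mathcal E}{s_n}+\frac{s_n}{\mathcal E}-1\le\frac{2\Gamma}m.$$

*For (I) and $n\ge3$, parts (a), (b) and (d) also hold with the risk averaged over $\rho$.*

Suppose the noise law is fixed, $c$ stays bounded, and $\Gamma\to0$. Then (b) and (c) give $L(\hat\theta)\to2L^\circ$ in probability, whatever the architecture. Part (d) bounds the risk on both sides at every value of $\Gamma$. It covers scalar-valued deep linear networks, diagonal networks and matrix factorizations with centred Gaussian inputs and linear $f^\circ$.

The bound can also be made distribution-free and fully computable. Given arbitrary data, interpolate the labels $y_i+\sigma\varepsilon_i$, where the $\varepsilon_i$ are standard Gaussian vectors generated by the user. Apply Theorem 1 with $(x_i,y_i)$ in the role of the input. Then $H_n=\frac m2\log2\pi\sigma^2+\frac1{2n}\sum_i\|\varepsilon_i\|^2$ is known, and (a) takes the form familiar from [22]:
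$$\mathrm{kl}\Big(\tfrac1n\textstyle\sum_i\ell(f(x_i,\hat\theta),y_i)\,\Big\|\,\mathbb E_{x,y}\,\ell(f(x,\hat\theta),y)\Big)\le\Gamma.$$

We next show that Theorem 1 is sharp. Let $m=1$, fix $\delta$, and let the labels have density $\nu$ independently of the inputs. Along a sequence of models and input distributions, let $Q_n$ be the law of $f(x,\hat\theta)$ at a fresh input. Call $(Q,\Gamma_\infty)$ *attained* if $\hat\theta$ exists with probability tending to one, and if $Q_n\to Q$ weakly and $\Gamma\to\Gamma_\infty$, both in probability.

**Theorem 2 (Optimality).**

*(i) Every attained pair satisfies $\mathrm{KL}(\nu\|Q)\le\Gamma_\infty$.*

*(ii) Let $Q$ have a smooth positive density, with $\mathrm{KL}(\nu\|Q)<\infty$. Then $(Q,\mathrm{KL}(\nu\|Q))$ is attained by $\mathcal C^\infty$ models under (III). It is also attained under (I), with $\Lambda=0$, if the increasing map $G$ carrying $Q$ to $\mathcal N(0,1)$ satisfies $\int G^2\mathrm d\nu=1$.*

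*(iii) Theorem 1 becomes false if $K$ is replaced by $aK$ in the last line of (2), for any constant $a\ne1$.*

For example, let $\nu$ be a centred Gaussian.

- Centred Gaussian choices of $Q$ attain both endpoints in Corollary 1(d), at every value of $\Gamma_\infty$.
- For the indicator $h$ of an interval, reweighting $\nu$ by one constant on the interval and another off it gives $\mathrm{KL}=\mathrm{kl}$. Smoothing this density shows that the kl form of (3) is sharp.
- The mixture $Q=(1-\epsilon)\nu+\epsilon\,\mathcal N(0,\epsilon^{-2})$ has divergence at most $-\log(1-\epsilon)$ and second moment at least $1/\epsilon$. So a tail condition such as that in Corollary 1(c) is unavoidable.

Finally, $\Gamma$ can vanish at the parametric rate in curved models that learn a signal while memorizing the noise.

**Proposition 2.** *Let $g(x',u)$, $u\in\mathbb R^{d_0}$, be a fixed scalar $\mathcal C^2$ model with uniformly bounded first and second derivatives in $u$. Let $x=(x',j)$ with $j$ uniform on $\{1,\dots,n^3\}$. Let $y=g(x',u^\circ)+\sigma\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$ independent of $x$. For $f(x,(u,w))=g(x',u)+\sigma w_j$, the interpolator nearest to $\theta_0\sim\mathcal N(0,I)$ satisfies $\Gamma\le\mathcal O_P(\log n/n)$ under (III).*

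## 4 Discussion and Conclusions

Theorem 1 supports the main message of [1]: regularization, sharpness and curvature govern the test error of an interpolator. They do so through the difference $C-nH_n$, which is a redundancy in the sense of universal coding [16]. When it is small, predictions at new inputs are distributed like the labels. Behaviour of this kind was observed empirically by Nakkiran and Bansal [19]. For binary labels, related description-length arguments give tempered overfitting [17, 18].

Several of our tools are known. The coarea representation of the marginal likelihood is used in [2]. Single-draw PAC-Bayes bounds are treated in [14], and the use of the Cramér transform follows Casado et al. [11]. Weighting the critical points of a randomly perturbed objective by a Jacobian is the principle of randomize-then-optimize sampling [12, 13]; Lemma 3 is a version for exact constraints. The term $W$ also appears in [10]. Our contribution is to combine these tools with the randomness of the labels, which keeps the complexity finite at exact interpolation, and to prove the matching converse.

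The result has limits. Some randomness in $\hat\theta$ is necessary for a two-sided bound: with $\theta_0=0$, the interpolator in the proof of Theorem 2(ii) has a finite IIC, but predicts a constant at all unseen inputs. Estimator (I) retains the remainder $\Lambda$, as Proposition 1(b) requires. Like [1], we define interpolators through a regularizer, and gradient descent on a nonlinear model need not converge to one of them. We have not shown that $\Gamma$ is small for the deep networks used in practice, although (2) makes this a measurable question.

## A Appendix

We use two standard formulas [20, §3.2], valid for Borel $\phi\ge0$. For a $\mathcal C^1$ map $F:\mathbb R^d\to\mathbb R^N$, the *coarea formula* is
$$\int\phi\,(\det J)^{1/2}\,\mathrm d\theta=\int_{\mathbb R^N}\int_{F^{-1}(Y)}\phi\,\mathrm{dvol}\,\mathrm dY.$$
For a $\mathcal C^1$ map $\Xi$ from a $d$-dimensional Riemannian manifold to $\mathbb R^d$, the *area formula* is
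$$\int\phi\,|\det D\Xi|=\int_{\mathbb R^d}\sum_{z\in\Xi^{-1}(\xi)}\phi(z)\,\mathrm d\xi.$$

The first lemma exchanges the labels for the predictions of a parameter drawn from the prior.

**Lemma 1.** *For every probability density $p$ and Borel $\Phi\ge0$,*
$$\mathbb E\Big[e^{nH_n}\int_{\mathcal M}\Phi(\theta,X,Y)\,\mathrm d\mu_p\Big]\le\int p(\theta)\,\mathbb E\,\Phi(\theta,X,F(\theta))\,\mathrm d\theta.$$

*Proof.* Given $X$, the density of $Y$ is $e^{-nH_n}$. The conditional expectation of the left side is therefore at most $\int_{\mathbb R^N}\int_{\mathcal M}\Phi\,\mathrm d\mu_p\,\mathrm dY$. By the coarea formula, this is the integral of $p(\theta)\Phi(\theta,X,F(\theta))$ over $\{\det J>0\}$. Enlarge the domain to $\mathbb R^d$ and average over $X$. ∎

**Lemma 2** (cf. [11]). *Let $\bar V$ be the mean of $n$ iid real random variables with Cramér transform $I$. Then $\mathbb E e^{(n-1)I(\bar V)}\le2n$.*

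*Proof.* Write $I=\max(I_+,I_-)$, where the suprema are over $\lambda\ge0$ and $\lambda\le0$. The function $I_+$ is nondecreasing. For every $b$ with $I_+(b)>t$, Chernoff's inequality gives $\mathbb P(\bar V\ge b)\le e^{-nt}$. Taking the increasing union of these half-lines gives $\mathbb P(I_+(\bar V)>t)\le e^{-nt}$. The same holds for $I_-$. Hence
$$\mathbb Ee^{(n-1)I(\bar V)}\le1+\int_0^\infty(n-1)e^{(n-1)t}\,2e^{-nt}\,\mathrm dt=2n-1.\qquad∎$$

The third lemma takes the place of Laplace's method.

**Lemma 3.** *Fix the sample and consider (II). For $\theta\in\mathcal M$, let $k_\theta(v)$ be a probability density on the normal space $\operatorname{range}DF(\theta)^\top$, Borel in $(\theta,v)$. Almost surely, every critical point $\theta^\star$ of $R$ on $\mathcal M$ has $\nabla R(\theta^\star)\neq0$ and a nonsingular manifold Hessian. Moreover, for Borel $\Phi\ge0$,*
$$\mathbb E_{\theta_0}\sum_{\theta^\star}k_{\theta^\star}(\nabla R(\theta^\star))\,e^{-W-K-S/2}\,\Phi(\theta^\star)\le\int_{\mathcal M}\Phi\,\mathrm d\mu_p.\tag{4}$$

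*Proof.* Let $U$ be a Borel set of full $p$-measure on which (D) holds. A point $\theta_0\in U$ is the unique minimizer of $\psi(\theta)-\xi\cdot\theta$, where $\xi=\nabla\psi(\theta_0)$. So $\nabla\psi$ is injective on $U$, and the area formula gives
$$\int_U\varphi(\nabla\psi(\theta_0))\det\nabla^2\psi(\theta_0)\,\mathrm d\theta_0\le\int\varphi(\xi)\,\mathrm d\xi\qquad(\varphi\ge0).\tag{5}$$
Since the determinant is positive on $U$, the law of $\xi$ is absolutely continuous.

Define the $\mathcal C^1$ map
$$\Xi:\mathcal M\times\mathbb R^N\to\mathbb R^d,\qquad\Xi(\theta,\lambda)=\nabla\psi(\theta)-DF(\theta)^\top\lambda.$$
The set $\Xi^{-1}(\xi)$ consists of the critical points of $R$ on $\mathcal M$, each paired with its unique Lagrange multiplier. The derivative of $\Xi$ is
$$(\dot\theta,\dot\lambda)\mapsto\Big(\nabla^2\psi-\sum_{a=1}^N\lambda_a\nabla^2F_a\Big)\dot\theta-DF^\top\dot\lambda.$$
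Split $\mathbb R^d$ into the tangent and normal spaces at $\theta$. The derivative is then block triangular. One diagonal block is $-DF^\top$, with absolute determinant $(\det J)^{1/2}$. The other is the compression $B$ of $\nabla^2\psi-\sum_a\lambda_a\nabla^2F_a$ to the tangent space. At a critical point, $B=\nabla^2_{\mathcal M}R$. Thus
$$|\det D\Xi|=|\det B|\,(\det J)^{1/2}.$$
By the area formula, the images under $\Xi$ of $\{\det B=0\}$ and $\{\lambda=0\}$ are null. This proves the first claim.

Now put
$$\varphi(\xi)=\sum_{\substack{(\theta,\lambda)\in\Xi^{-1}(\xi)\\ \det B\ne0}}\frac{\Phi(\theta)\,p(\theta)\,k_\theta(DF^\top\lambda)}{|\det B|\,(\det J)^{1/2}}.$$
We have $\int k_\theta(DF^\top\lambda)\,\mathrm d\lambda=(\det J)^{-1/2}$, so the area formula gives $\int\varphi\le\int_{\mathcal M}\Phi\,\mathrm d\mu_p$. By the definitions of $W$, $K$ and $S$, the sum in (4) almost surely equals $\varphi(\xi)\det\nabla^2\psi(\theta_0)/p(\theta_0)$. Integrate against $p$ and apply (5). ∎

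**Proof of Theorem 1.** We first show that, for every sample and every Borel $\Phi\ge0$,
$$\mathbb E\Big[\sum_{\hat\theta}e^{-C}\Phi(\hat\theta)\,\Big|\,X,Y\Big]\le\int_{\mathcal M}\Phi\,\mathrm d\mu_p,\tag{6}$$
where $p$ does not depend on the sample. The sum has a single term for (I), runs over the critical points for (II) and (III), and is empty if $\hat\theta$ is undefined. Let $\omega(t)=1/(\pi(1+t^2))$.

*Estimator (I).* Let $\omega_j$ be the integral of $\omega$ over the interval of length $N^{-1/2}$ centred at $j/\sqrt N$, and take $p=\sum_j\omega_jp_{\tau_j}$. The selected marginal likelihood $Z$ is positive. It is almost surely finite by Lemma 1 with $\Phi=1$. For the selected index $j$,
$$\omega_jZ\,\mathbb E_\rho\Phi\le\int\Phi\,\mathrm d\mu_p.$$
It therefore suffices to show that $-\log(\omega_jZ)\le C$.

Write $\tau_j=(2\Delta/N)e^t$ with $|t|\le1/(2\sqrt N)$. Since $e^{-t}+t\le1+t^2$,
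$$-\log Z_{\rm Lap}=\frac N2\Big(e^{-t}+t+\log\frac{4\pi\Delta}N\Big)+\frac{S+K}2\le\frac N2(\mathrm{IIC}+\log4\pi e)+\frac18.$$
The $j$th interval contains $\log2\Delta$, and $\log\omega$ is 1-Lipschitz. Hence $\omega_j\ge N^{-1/2}e^{-1/\sqrt N}\omega(\log2\Delta)$. The claim follows because $\pi e^{1/8+1/\sqrt2}<8$.

*Estimator (II).* Let $A_N$ be the area of the unit sphere in $\mathbb R^N$. Polar coordinates show that
$$k_\theta(v)=\frac{2\,\omega(\log\|v\|^2)}{A_N\|v\|^N}$$
is a probability density. Stirling's lower bound gives $A_N\le\sqrt{N/\pi}\,(2\pi e/N)^{N/2}$. At $v=\nabla R(\theta^\star)$, which is nonzero by Lemma 3, we have $\|v\|^2=2\beta\Delta$. Therefore
$$-\log k_{\theta^\star}(v)\le\frac N2\log\frac{4\pi e\beta\Delta}N+\eta(2\beta\Delta).$$
Adding $W+K+S/2$ to the right side gives $C$, so (4) implies (6).

*Estimator (III).* Let $k_\theta$ be the Gaussian density on the normal space with covariance $\tau I$, centred at the normal component of $\theta$. At a critical point, $v=\theta^\star-\theta_0$ is a normal vector. Hence
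$$v-\Pi\theta^\star=-\Pi\theta_0,\qquad W=\frac{\|\Pi\theta^\star\|^2-\|\Pi\theta_0\|^2}{2\tau}.$$
It follows that $-\log k_{\theta^\star}(v)+W+K+S/2=C$, and again (4) implies (6).

To finish, take
$$\Phi(\theta,X,Y)=\exp\Big\{(n-1)\,I_\theta\Big(\tfrac1n\textstyle\sum_ih(x_i,y_i)\Big)\Big\}.$$
For fixed $\theta$, the variables $h(x_i,f(x_i,\theta))$ are iid with Cramér transform $I_\theta$. So $\mathbb E\,\Phi(\theta,X,F(\theta))\le2n$ by Lemma 2. Combining (6) with Lemma 1 gives
$$\mathbb E\sum_{\hat\theta}e^{nH_n-C}\,\Phi(\hat\theta,X,Y)\le2n.\tag{7}$$
By Markov's inequality, the sum is at most $2n/\delta$ with probability at least $1-\delta$. On that event, every term satisfies (3). ∎

**Proof of Corollary 1.** Write $V=h(x,f(x,\hat\theta))$, with $\hat\theta$ held fixed.

(a) If $V\in[0,1]$ has mean $b$, then $\mathbb Ee^{\lambda V}\le1-b+be^\lambda$. Hence $I_{\hat\theta}(a)\ge\mathrm{kl}(a\|b)$.

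(b) Apply the same inequality to $h(x,z)=\min\{\|z-f^\circ(x)\|^2/T,1\}$. Then use Pinsker's inequality and $\mathcal E\ge T\,\mathbb EV$.

(c) Take $h(x,z)=\|z-f^\circ(x)\|^2$, so that $\mathbb EV=\mathcal E$. We may assume $\mathcal E>0$. For $\lambda\ge0$, we have $\log\mathbb Ee^{-\lambda V}\le-\lambda\mathcal E+\lambda^2c\,\mathcal E^2/2$. Optimizing over $\lambda$ gives $I_{\hat\theta}(s_n)\ge(1-s_n/\mathcal E)_+^2/(2c)$.

(d) With the same $h$, the law of $V$ is $(\mathcal E/m)\chi^2_m$. Its Cramér transform at $s_n$ is $\frac m2(\log t+1/t-1)$, where $t=\mathcal E/s_n$.

For the averaged statements, integrate out $\hat\theta$ in (7) before applying Markov's inequality. This gives $\mathbb E_\rho\Phi\le e^{(n-1)\Gamma}$ with probability at least $1-\delta$. For $n\ge3$, the functions $b\mapsto e^{(n-1)\mathrm{kl}(a\|b)}$ and $t\mapsto(te^{1/t-1})^{m(n-1)/2}$ are convex. Jensen's inequality completes the proof. ∎

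**Proof of Theorem 2.** (i) Let $h=h(z)$ be bounded and continuous. Taking $\lambda=1$ in (3) shows that
$$\frac1n\sum_ih(y_i)-\log\int e^h\,\mathrm dQ_n\le\Gamma$$
with probability at least $1-\delta-o(1)$. Both sides converge in probability to constants, so $\int h\,\mathrm d\nu-\log\int e^h\,\mathrm dQ\le\Gamma_\infty$. By the Donsker–Varadhan formula, the supremum of the left side over such $h$ is $\mathrm{KL}(\nu\|Q)$.

(ii) The map $G$ is a smooth diffeomorphism of $\mathbb R$, and $Q$ has density $q=(2\pi)^{-1/2}e^{-G^2/2}G'$. Let $d=n^3$, let $x$ be uniform on $\{1,\dots,d\}$, and put $f(x,\theta)=G^{-1}(\theta_x)$. The inputs are distinct with probability tending to one. On this event, $\mathcal M$ is the affine space $\{\theta:\theta_{x_i}=G(y_i)\text{ for all }i\}$.

Under (III) with $\tau=1$,
$$K=0,\qquad\|\Pi\theta^\star\|^2=\sum_iG(y_i)^2,\qquad S=-2\sum_i\log G'(y_i).$$
Thus $C-nH_n=\sum_i\log(\nu/q)(y_i)$, and $\Gamma\to\mathrm{KL}(\nu\|Q)$ by the law of large numbers. The $d-n$ unsampled coordinates of $\theta^\star$ are those of $\theta_0$, so $Q_n\to Q$.

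Under (I), take $R=\frac12\|\theta\|^2$. Direct integration gives $Z=Z_{\rm Lap}$. Put $\bar\tau=2\Delta/n=\frac1n\sum_iG(y_i)^2$, which tends to $1$. Then
$$C-nH_n=\sum_i\log(\nu/q)(y_i)+\frac n2(1+\log\bar\tau-\bar\tau)+\eta(n\bar\tau),$$
so $\Gamma$ has the same limit. The unsampled coordinates of $\hat\theta$ are iid $\mathcal N(0,\tau)$ with $\tau\to1$, so again $Q_n\to Q$.

(iii) Keep the same inputs. Let $\theta$ consist of $n^3$ blocks $\theta_x\in\mathbb R^2$, and put $f(x,\theta)=\|\theta_x\|^2$. Take $\tau=1$ and $\nu$ uniform on $[t,2t]$.

For distinct inputs, the nearest interpolator rescales the block $x_i$ of $\theta_0$ from its initial length $r_i$ to length $\sqrt{y_i}$. The other blocks are unchanged, so $Q$ has density $q(z)=e^{-z/2}/2$ on $z>0$. Along the $i$th circle, the second derivative of $R$ in arc length is $r_i/\sqrt{y_i}$. Hence
$$\|\Pi\theta^\star\|^2=\sum_iy_i,\qquad S=\sum_i\log4y_i,\qquad K=\sum_i\log\frac{r_i}{\sqrt{y_i}}.$$
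With $aK$ in place of $K$, the complexity is
$$-\sum_i\log q(y_i)+\sum_i\Big(\tfrac12\log2\pi+a\log r_i+\tfrac{1-a}2\log y_i\Big).$$
The modified $\Gamma$ therefore tends to $\mathrm{KL}(\nu\|Q)+\frac{1-a}2\log t+c_a$, where $c_a$ is finite and does not depend on $t$. If $a\ne1$, a suitable $t$ makes this limit smaller than $\mathrm{KL}(\nu\|Q)$. By the argument in (i), the modified inequality fails for some bounded continuous $h$. ∎

**Proof of Proposition 1.** Let $m=1$ and $x\sim\mathcal N(0,n^{-1}I_{n^2})$, and regard $X$ as the design matrix. Take $R=\frac12\|\theta\|^2$. The singular values of an $n\times n^2$ standard Gaussian matrix lie within $\sqrt n+t$ of $n$ with probability at least $1-2e^{-t^2/2}$ [21]. With $t=\sqrt n$, the Borel–Cantelli lemma gives $\|XX^\top/n-I\|\to0$ almost surely.

(a) Take $f(x,\theta)=x\cdot\theta$ and labels $y=\pm\frac14$. Then $P=K=0$, $\Delta\to\frac1{32}$ and $S/n-\log n\to0$. The Jacobian is constant with full rank, the prior is Gaussian, and $R(\theta^\star)$ is bounded in $n$. The normalizing constant of $\rho_\gamma$ is bounded as $\gamma\to0$ under either normalization. So all assumptions of [1] hold almost surely. The right side of (1) tends to $\log(\pi e/16)<0$.

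(b) Take independent labels $y\sim\mathcal N(0,1)$ and $f(x,(u,z))=e^{\|z\|^2/4}\,x\cdot u$, with $z\in\mathbb R^{n^2}$. Put $A=Y^\top(XX^\top)^{-1}Y$, which tends to $1$. For fixed $z$, the minimum of $2R$ on $\mathcal M$ is $Ae^{-\|z\|^2/2}+\|z\|^2$. When $A<2$, the unique interpolator therefore has $z=0$, and
$$\Delta=A/2,\qquad S=\log\det XX^\top,\qquad K=n^2\log(1-A/2).$$
Hence $\mathrm{IIC}\to-\infty$, while $H_n$ converges and $\eta(2\Delta)=\mathcal O_P(\log n)$. Theorem 1 with $\delta=1/n$ gives $\Gamma\ge0$ with probability tending to one. This forces $\Lambda/n\to\infty$. ∎

**Proof of Proposition 2.** Condition on the inputs. The indices $j_i$ are distinct with probability tending to one, and we work on this event. Write $\theta_0=(u_0,w_0)$ and
$$e_i(u)=\frac{g(x_i',u)-g(x_i',u^\circ)}\sigma,\qquad\zeta_i=\varepsilon_i-w_{0,j_i}.$$
Then $\zeta\sim\mathcal N(0,2I)$, and $\mathcal M$ is the graph $w_{j_i}=\varepsilon_i-e_i(u)$. The parameter $u^\star$ minimizes $\frac12\|u-u_0\|^2+\frac12\|\zeta-e(u)\|^2$. Let $A$ be the Hessian of this function at $u^\star$, and put $D=De(u^\star)$ and $e=e(u^\star)$. The graph has metric $I+D^\top D$ in the coordinate $u$, so
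$$S=n\log\sigma^2+\log\det(I+D^\top D),\qquad K=\log\det A-\log\det(I+D^\top D).$$
The normal space involves only $u$ and the sampled coordinates, so $\|\Pi\theta^\star\|^2\le\|u^\star\|^2+\|\varepsilon-e\|^2$. Therefore
$$C-nH_n\le\tfrac12\big(\|u^\star\|^2+\|e\|^2-2\varepsilon\cdot e\big)+\log\det A.\tag{8}$$

Comparing $u^\star$ with $u^\circ$ gives
$$\|u^\star-u_0\|^2+\|e\|^2\le\|u^\circ-u_0\|^2+2\zeta\cdot e.\tag{9}$$
In particular, $\|u^\star\|=\mathcal O_P(\sqrt n)$.

For fixed $u$ and $V\in\{\zeta,-\varepsilon\}$, the variable $2V\cdot e(u)-\frac12\|e(u)\|^2$ has exponential moment at most $1$ at parameter $\frac18$. Take a union bound over an $n^{-2}$-net of the ball $\|u\|\le n$, with at most $(3n^3)^{d_0}$ points. The map $u\mapsto e(u)$ is $\mathcal O(\sqrt n)$-Lipschitz and has norm $\mathcal O(n^{3/2})$ on this ball, so passing to the net changes the variable by $\mathcal O_P(1)$. Hence
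$$\sup_{\|u\|\le n}\Big\{2V\cdot e(u)-\tfrac12\|e(u)\|^2\Big\}\le\mathcal O_P(\log n).$$
With $V=\zeta$, inequality (9) gives $\|u^\star\|^2+\|e\|^2=\mathcal O_P(\log n)$. With $V=-\varepsilon$, it follows that $-2\varepsilon\cdot e\le\mathcal O_P(\log n)$.

Finally, $A=I+D^\top D-\sum_i(\zeta_i-e_i)\nabla^2e_i$ has norm $\mathcal O_P(n)$ and fixed size $d_0$, so $\log\det A\le\mathcal O_P(\log n)$. Substituting into (8) proves the claim. ∎
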